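\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{List-Decodable Sparse Mean Estimation\\ without Writing Down the Moment Tensor}
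\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time of list-decodable sparse mean estimation. The input consists of $m$ points in $\R^n$, an $\alpha$ fraction of which come from a distribution with a $k$-sparse mean, and the output is a short list of guesses for that mean. If the $t$-th moments in sparse directions have a sum-of-squares bound of degree $d=O(t)$, an algorithm of Diakonikolas, Kane, Karmalkar, Pensia and Pittas attains error $\alpha^{-O(1)/t}$ in time $\poly(mn^t)$. Under the same hypotheses we attain error $O_t(\alpha^{-1/t})$ from $m=k^t(t\log n)^{O(t)}/\alpha$ samples in time $n^d\,\poly(m)$, which is linear in the size of the certificate up to the factor $\poly(m)$. For every subgaussian distribution and every Poincar\'e distribution, we attain this error from $(tk\log n)^{O(t)}/\alpha$ samples in time $n^{5t/6}\,\poly(m)$. For small $k$, this is far less than the number of entries of the $t$-th moment tensor. We also show that statistical query algorithms need $n^t$ queries, up to factors depending on $t$, $\alpha$ and the tolerance. Thus the first algorithm meets the statistical query exponent when $d=t$, and the second beats it.
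\end{abstract}

\section{Introduction}

A single wild observation can ruin the sample mean. Efficient high-dimensional estimators that withstand a small constant fraction of arbitrary outliers have been known since \cite{DKKLMS16,LRV16}. When most of the data are outliers, they can imitate several plausible populations, and the best one can ask for is a short list that contains a good estimate \cite{BBV08,CSV17}.

\begin{definition}[List-Decodable Mean Estimation]
Let $0<\alpha<1/2$. A $(1-\alpha)$-corrupted set of $m$ samples from $D$ consists of $\lfloor\alpha m\rfloor$ independent samples from $D$ (the inliers) and $m-\lfloor \alpha m\rfloor$ further points chosen by an adversary who has seen the inliers. Given such a set, the task is to output a short list containing a vector close to the mean $\mu$ of $D$.
\end{definition}

Suppose that $\mu\in\R^n$ is $k$-sparse. Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKKPP22a} showed how to exploit bounded $t$-th moments with only $(tk\log n)^{O(t)}/\alpha$ samples. The sample size is then nearly independent of $n$, but the running time is not, because the algorithm repeatedly solves a sum-of-squares (SoS) program in $2n$ variables. In the highly sparse regime this is the dominant cost. This paper asks which power of $n$ has to be paid for error $\alpha^{-1/t}$, and in particular whether one has to look at all $n^t$ moments of order $t$.

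\subsection{Related Work}

For dense means and bounded $t$-th moments, the minimax error is $\Theta_t(\alpha^{-1/t})$ \cite{DKS18}. SoS algorithms with error $\alpha^{-O(1)/t}$ go back to \cite{KS17}. Chen, Sridharan and Steurer \cite[Section 11.4]{CSS26} recently gave a dense decoder with the optimal rate under certifiably bounded moments.

The result closest to ours is \cite[Theorem 1.2]{DKKPP22a}, which builds on \cite{DKKPP22b}. Its hypotheses are those of Theorem~\ref{thm:main} below, with $t$ a power of two. Its proof gives error $O(M^{1/t}\alpha^{-6/t})$ from about $(tk\log n)^{5t}/\alpha$ samples in time $\poly(mn^t)$. The exponent of $n$ is that of a general-purpose semidefinite solver applied to a program with at least $n^d$ entries. That theorem covers Poincar\'e distributions by \cite{KS17} and subgaussian distributions by \cite{DHPT24}. Zeng and Shen \cite{ZS22} treat identity-covariance Gaussians by a different method, also in time $n^{O(t)}$.

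The fast robust sparse estimators that we know of use second moments and assume a minority of outliers. Pensia \cite{Pen24} obtained subquadratic time for Gaussians using Valiant's correlation detection \cite{Val15}. Iakovidis and Pensia \cite{IP26} handle much broader families through sparse PCA certificates that take time $O(n^2+nk^{O(\log k)})$ or $n^{1.72}k^{O(\log k)}$. They note that existing solvers need time $\Omega(n^4)$ already for the basic relaxation with $t=2$.

\subsection{Our Results}

Throughout, $t\ge2$ is even, and the degree of each polynomial $\poly(m)$ does not depend on $t$. Our first theorem keeps the hypotheses of \cite{DKKPP22a}, which are recalled in Definition~\ref{def:cert}.

\begin{theorem}[Time Linear in the Size of the Certificate]\label{thm:main}
Let $D$ have a $k$-sparse mean $\mu$, subexponential coordinates, and $(M,t,d)$-certifiably bounded moments in $k$-sparse directions, where $t\le d=O(t)$. There is an algorithm that, given $\alpha,M,t,d,k$ and a $(1-\alpha)$-corrupted set of
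\[
m=k^t\,(t\log n)^{O(t)}\max(1,M^{-2})/\alpha
\]
samples, runs in time $n^d\,\poly(m)$ and outputs $O(1/\alpha)$ vectors. With probability at least $0.9$, one of them satisfies $\|\hat\mu-\mu\|_2=O(t)\,(M/\alpha)^{1/t}$.
\end{theorem}

A random member of the list is accurate with probability $\Omega(\alpha)$, which is the form of the guarantee in \cite{DKKPP22a}. So Theorem~\ref{thm:main} improves the exponent of $1/\alpha$ in the error, the exponent of $k$ in the sample size, and the exponent of $n$ in the time.

We call $D$ \emph{$\sigma$-subgaussian} if $\Pr[|\ip{v,X-\mu}|>s]\le2e^{-s^2/2\sigma^2}$ for all unit $v$ and $s>0$. We call it \emph{$\sigma$-Poincar\'e} if $\Var f(X)\le\sigma^2\E\|\nabla f(X)\|_2^2$ for all smooth $f$. For both classes one can take $d=t$. Our second theorem goes below that exponent. Nothing about the moments of $D$ needs to be known beyond $\sigma$.

\begin{theorem}[Time Below the Size of the Moment Tensor]\label{thm:fast}
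Let $D$ have a $k$-sparse mean $\mu$ and be $\sigma$-subgaussian or $\sigma$-Poincar\'e. There is an algorithm that, given $\alpha,\sigma,t,k$ and a $(1-\alpha)$-corrupted set of $m=(tk\log n)^{O(t)}/\alpha$ samples, runs in time
\[
n^{5t/6}\,\poly(m)
\]
and outputs $O(1/\alpha)$ vectors. With probability at least $0.9$, one of them has error $O(t^{3/2}\sigma\alpha^{-1/t})$ in the subgaussian case and $O(t^2\sigma\alpha^{-1/t})$ in the Poincar\'e case.
\end{theorem}

No statistical query (SQ) algorithm \cite{Kea98} can do the same.

\begin{theorem}[SQ Lower Bound, Informal]\label{thm:sq-informal}
Fix $t$ and $K\ge1$. Let $\alpha$ be small enough and $k\ge4K^2\alpha^{-2/t}$. An SQ algorithm with tolerance $\tau$ and list size at most $n/10$ that attains error $K\alpha^{-1/t}$ for all $1$-subgaussian inliers makes $\Omega_{t,K}(\tau^2\alpha^2n^t)$ queries.
\end{theorem}

The SQ bound of \cite{DKKPP22a} concerns the tolerance, and hence the sample size. Theorem~\ref{thm:sq-informal} concerns the work that remains once enough samples are available.

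Our bounds have two limitations. The polynomials in $m$ have large degree, so the gain in time matters when $m\le n^{ct}$ for a small constant $c$, for instance when $t$ is fixed and $k/\alpha=n^{o(1)}$. Also, our error carries a factor $O(t)$ that the proof in \cite{DKKPP22a} avoids, so for $t\approx\log(1/\alpha)$ their error is smaller.

\subsection{Overview of Techniques}

\paragraph{Prior Work}
The filter of \cite{DKKPP22a} works with differences of pairs of points, which cancels the unknown mean. We keep this idea. That filter needs an exact pseudoexpectation, since its scores must be nonnegative. A fast solver returns something weaker. Moreover, only an $\alpha^2$ fraction of the pairs are good, which already leads to error $\alpha^{-2/t}$.

\paragraph{Decoding from Inexact Witnesses}
We maintain a distribution $p$ on the points themselves. If differences of samples from $p$ have large moments, an approximate dual solution gives a feature map whose variance under $p$ is large compared with its variance on the inliers. We tilt $p$ in a random direction of feature space, in the manner of Eldan's stochastic localization \cite{Eld13}. A power of the geometric mean of the inlier weights then grows in expectation. The analysis uses only a few averaged inequalities.

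\paragraph{Solving the SoS Program Quickly}
A $k$-sparse unit vector has small $\ell_1$ norm, so an SoS identity needs to hold only up to a coefficientwise error $k^{-O(d)}$. Multiplicative weights reduces this approximate problem to programs of Max-Cut type, which have nearly-linear-time solvers. For this to work, the inliers must have a certificate whose coefficients are bounded independently of $n$. We obtain one by color coding \cite{AYZ95} followed by interpolation. Bounding SoS coefficients through a rich set of solutions is an idea from \cite{RW17}.

\paragraph{Ignoring Most Constraints}
For Theorem~\ref{thm:fast} we show that the inliers have a certificate with only about $n^{t/2}$ noticeable entries. We impose the $n^t$ coefficient constraints lazily and locate the violated ones by correlation detection, which \cite{Pen24,IP26} apply to the covariance of the data. Here it must also be applied to the solver's own iterates, and it is fast only if these have few noticeable entries. We force this by constraining a random sample of entries, in the spirit of Clarkson's algorithm \cite{Cla95}. The iterates have low rank, so the constraint generalizes from the sample to the whole matrix.

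\section{Preliminaries}

\paragraph{Basic Notation}
We write $r=t/2$ and assume $n\ge3$. Replacing $\alpha$ by $\lfloor\alpha m\rfloor/m$, we assume that there are exactly $g=\alpha m$ inliers, and we let $u$ be the uniform distribution on them. The letter $C$ denotes a large constant, which in Theorem~\ref{thm:main} may depend on the bound on $d/t$. Time is counted in operations on real numbers. \emph{With high probability} means with probability at least $1-2^{-m}$. This is affordable because all our subroutines take time polynomial in the logarithm of their inverse failure probability.

\paragraph{Tensor Notation}
The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ of matrices and tensors are entrywise. A tensor $P$ of order $2j$ is identified with an $n^j\times n^j$ matrix, and it \emph{represents} the form $P(v)=\ip{P,v^{\otimes 2j}}$. We write $\Sym P$ for its average over all permutations of the modes. If $Z$ is a symmetric tensor, $\ip{Z,P}$ depends only on the form $P(v)$. For $P$ of order $t$ and a $k$-sparse unit vector $v$, we have $|P(v)|\le k^r\|P\|_\infty$. For a distribution $\nu$ we put
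\[
T_\nu=\E_{x,x'\sim\nu}(x-x')^{\otimes t},\qquad x,x'\text{ independent}.
\]

\begin{fact}[{\cite[Fact 2.2]{DKKPP22a}}]\label{fact:trunc}
Let $h_k(x)$ keep the $k$ coordinates of $x$ of largest magnitude. If $\mu$ is $k$-sparse, then $\|h_k(x)-\mu\|_2\le3\max_v\ip{v,x-\mu}$, where $v$ ranges over $k$-sparse unit vectors.
\end{fact}

\subsection{SoS Preliminaries}

\begin{fact}\label{fact:poly}
(i) A vector-valued polynomial of degree at most $d$ in at most $d$ variables, whose norm is at most $1$ when all variables lie in $[-1,1]$, has coefficients of norm $2^{O(d)}$. (ii) A nonnegative binary form of degree $t$ with coefficients of size $t^{O(t)}$ equals $q_1^2+q_2^2$ for binary forms $q_1,q_2$ with coefficients of size $t^{O(t)}$.
\end{fact}

Part (i) follows by expanding in products of Chebyshev polynomials. In part (ii) the decomposition is classical, and the bound follows from (i). For a binary form $q=\sum_jc_ja^jb^{r-j}$ and vectors $x,y$, put $q(x,y)=\sum_jc_j\,x^{\otimes j}\otimes y^{\otimes(r-j)}$. The positive semidefinite (PSD) matrix $q(x,y)q(x,y)^\top$ represents $q(\ip{v,x},\ip{v,y})^2$.

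Let $\cQ_\Lambda$ be the set of $N\times N$ PSD matrices with all diagonal entries at most $\Lambda$. By semidefinite duality, for symmetric $Y$,
\begin{equation}\label{eq:dual}
\ip{Y,Q}\ge-\eta\ \text{ for all }Q\in\cQ_1\quad\Longrightarrow\quad Y+\Delta\succeq0\ \text{ for some diagonal }\Delta\succeq0\text{ with }\tr\Delta\le\eta .
\end{equation}
The next lemma is the only semidefinite solver that we use. It is proved in Appendix~\ref{app}.

\begin{lemma}[Approximate Feasibility]\label{lem:sdp}
Let $\cF:\R^{N\times N}\to\R^{N_1}$ be linear, each of its coordinates being a combination of at most $W$ entries with coefficients in $[-W,W]$. Let $s\ge N+N_1$. Let $\cB\subseteq[-W,W]^{N_1}$ be a compact convex set over which linear functions can be optimized in time $s\,\poly(W)$. Suppose $\Lambda,1/\eps,\log(s/\delta)\le W$. In time $s\,\poly(W)$ and with probability $1-\delta$, one can find either
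\begin{enumerate}
\item[(a)] a matrix $U$ with $\poly(W)$ columns such that $Q=UU^\top\in\cQ_\Lambda$ and $\|\cF Q-b\|_\infty\le\eps$ for some $b\in\cB$; or
\item[(b)] a vector $y$ with $\|y\|_1\le1$ such that $\ip{y,\cF Q-b}\ge\eps/4$ for all $Q\in\cQ_\Lambda$ and $b\in\cB$.
\end{enumerate}
\end{lemma}

\subsection{Certifiably Bounded Moments and Sampling}

\begin{definition}[\cite{DKKPP22b,DKKPP22a}]\label{def:cert}
Let $\mathcal A_k$ consist of the polynomials $z_i^2-z_i$ and $v_iz_i-v_i$ for $i\in[n]$, $\sum_iz_i-k$, and $\sum_iv_i^2-1$. A distribution $D$ has \emph{$(M,t,d)$-certifiably bounded moments in $k$-sparse directions} if $M-\E_D\ip{v,X-\mu}^t$ is a sum of squares plus polynomial multiples of members of $\mathcal A_k$, with every term of degree at most $d$ in $(v,z)$. It has \emph{subexponential coordinates} if $\|X_i-\mu_i\|_{L_q}=O(q)$ for all $i$ and $q\ge1$.
\end{definition}

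We always rescale so that $M=1$. The coordinates then satisfy $\|X_i-\mu_i\|_{L_q}=O(\lambda q)$, where $\lambda=\max(1,M^{-1/t})$ in terms of the original $M$. The following routine lemma is also proved in Appendix~\ref{app}.

\begin{lemma}[Sampling]\label{lem:sample}
Let $B=\lceil C\lambda\log(ng)\rceil$ and $\theta=\lambda^t(t\log n)^{Ct}/\sqrt g$. With probability $0.99$, every inlier satisfies $\|x-\mu\|_\infty\le B/4$, and
\[
\|T_u-T_D\|_\infty\le\theta,\qquad \|\E_u(x-\mu)^{\otimes j}-\E_D(X-\mu)^{\otimes j}\|_\infty\le\theta\quad(1\le j\le t).
\]
\end{lemma}

\section{Main Result: Proof of Theorem~\ref{thm:main}}

In this section and the next we assume that $\E_D\ip{v,X-\mu}^t\le1$ for all $k$-sparse unit $v$, and that the event of Lemma~\ref{lem:sample} holds with $\theta\le k^{-r}$. Then
\begin{equation}\label{eq:inlier}
\E_u\ip{v,x-\mu}^t\le2\qquad\text{for all $k$-sparse unit }v .
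\end{equation}
The bound on $\theta$ and the inequality $(\log g)^t\le t^tg$ also give $(tkB)^t\le\poly(m)$.

An instance is \emph{centered} if $\mu$ and all data points lie in $[-B,B]^n$. The proof of Theorem~\ref{thm:reduce} reduces to this case, and we assume it everywhere else.

\subsection{The Localization Step}

For a distribution $p$ on the data points, define the potential
\[
\Phi(p)=\exp(-4\,\KL(u\,\|\,p))\in[0,1].
\]
We call $p$ \emph{bounded} if $T_p(v)\le(300t)^t$ for all $k$-sparse unit $v$. A \emph{progress step} from $p$ is a random distribution $p'$ with $\E\Phi(p')\ge(1+\gamma)\Phi(p)$, for a fixed $\gamma=1/\poly(m)$.

A \emph{mixed moment} is a tensor $\E[\xi_1\otimes\dots\otimes\xi_t]$ in which each $\xi_i$ is one of three independent random points, each of which has law $p$ or $u$. Put $R=(5t)^t$ and $\zeta=(tB)^{-Ct}$.

\begin{definition}[Witness]
A witness for $p$ consists of a symmetric tensor $Z$ of order $t$ and a symmetric $n^r\times n^r$ matrix $E$, with $\|Z\|_1,\|E\|_1\le\poly(m)$, such that
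\begin{enumerate}
\item[(W1)] $\ip{Z,T_p}=1$ and $\ip{Z,T_u}\le1/R$;
\item[(W2)] $Z+E+\Delta\succeq0$ for some symmetric matrix $\Delta$ with $\|\Delta\|_1\le\zeta$;
\item[(W3)] $|\ip{E,H}|\le\zeta$ for every mixed moment $H$.
\end{enumerate}
\end{definition}

The matrix $E$ is needed only in Section~\ref{sec:fast}.

\begin{lemma}[A Witness Gives Progress]\label{lem:step}
Given a witness with $s$ nonzero entries, one can with high probability construct and sample a progress step in time $s\,\poly(m)$.
\end{lemma}

\begin{proof}
\emph{Features.} For all pairs of data points compute
\[
K(x,x')=\E_{y\sim p}\ip{(x-y)^{\otimes r},(Z+E)(x'-y)^{\otimes r}}.
\]
Adding $\Delta$ to $Z+E$ would make $K$ PSD and change each entry by at most $\zeta(2B)^t$. Apply Lemma~\ref{lem:sdp} with $\cF$ the identity and $\cB$ the box of this radius around $K$. Outcome (b) is impossible, so we get vectors $\phi(x)$ of norm $\poly(m)$ with $|\ip{\phi(x),\phi(x')}-K(x,x')|\le2\zeta(2B)^t$. We may take them in $\R^m$. Put
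\[
V_\nu=\E_\nu\|\phi-\E_\nu\phi\|_2^2\quad(\nu\in\{p,u\}),\qquad w=\E_u\phi-\E_p\phi .
\]

Let $x,x'\sim\nu$ and $y\sim p$ be independent. For a binary form $F(a,b)$ of degree $t$, let $\cL_\nu(F)$ be the inner product of $Z$ with a tensor representing $\E F(\ip{v,x-y},\ip{v,x'-y})$. If $F=q^2$, we may use the tensor $H=\E\, q(x-y,x'-y)q(x-y,x'-y)^\top\succeq0$. When $q$ has coefficients of size $t^{O(t)}$, this $H$ is a combination of mixed moments with total coefficient $t^{O(t)}$. Hence $|\ip{E,H}|+|\ip{\Delta,H}|\le t^{O(t)}B^t\zeta$. By (W2), Fact~\ref{fact:poly}(ii) and the choice of $\zeta$, each of the following therefore holds up to an additive error of $10^{-4}$:
\begin{gather}
\cL_\nu(F)\ge0\quad\text{for nonnegative $F$ with coefficients of size }t^{O(t)},\label{eq:pos}\\
\E_\nu\|\phi\|_2^2=\cL_\nu(a^t)=\cL_\nu(b^t),\qquad 2V_\nu=\cL_\nu\big((a^r-b^r)^2\big).\label{eq:feat}
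\end{gather}
By (W1) we have $\cL_p(a^t)=\cL_p((a-b)^t)=1$ and $\cL_u((a-b)^t)\le1/R$.

\emph{The variance under $p$ is large.} For all reals $x_1,x_2,x_3$,
\begin{equation}\label{eq:three}
\sum_{\rm cyc}\big((x_1-x_3)^r-(x_2-x_3)^r\big)^2\ge\frac14\sum_{\rm cyc}(x_1-x_2)^t .
\end{equation}
To see this, let $g_1,g_2\ge0$ be the gaps between the sorted numbers and let $\ell=g_1+g_2$. Since $g_1^r+g_2^r\le\ell^r$, the left side is at least $(\ell^r-g_1^r)^2+(\ell^r-g_2^r)^2\ge\ell^t/2$. The right side is at most $\ell^t/2$. Both sides are binary forms in $a=x_1-x_3$ and $b=x_2-x_3$. For $\nu=p$ the points $x,x',y$ are exchangeable, so the three terms of each sum have the same value of $\cL_p$. Thus \eqref{eq:pos}, \eqref{eq:feat} and \eqref{eq:three} give $V_p\ge0.12$.

\emph{The variance under $u$ is small.} For all reals $a,b$,
\[
(a^r-b^r)^2\le\tfrac1{100}\big(a^t+b^t+R\,(a-b)^t\big).
\]
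Indeed, with $h=\max(|a|,|b|)$ the left side is at most $r^2(a-b)^2h^{t-2}$. This is at most $h^t/100$ if $10r|a-b|\le h$, and at most $(10r)^t(a-b)^t/100$ otherwise. Applying $\cL_u$ gives $2V_u\le0.02\,\E_u\|\phi\|_2^2+0.011$. Since $\|\E_p\phi\|_2^2\le1.01$, we have $\E_u\|\phi\|_2^2\le V_u+2\|w\|_2^2+2.02$. Therefore $V_u\le0.03\,(1+\|w\|_2^2)$.

\emph{The step.} Let $\psi=\phi-\E_p\phi$, draw $\xi$ uniformly from $\{\pm1\}^m$, and set
\[
p'(x)=p(x)\Big(1+\eta\ip{\xi,\psi(x)}-\eta^2\big(\|\psi(x)\|_2^2-V_p\big)\Big).
\]
For small $\eta=1/\poly(m)$ this is a probability distribution. Up to terms of size $\eta^3\poly(m)$,
\[
\log\frac{\Phi(p')}{\Phi(p)}=4\E_u\log\frac{p'}p=4\eta\ip{\xi,w}-4\eta^2\big(\|w\|_2^2+V_u-V_p\big)-2\eta^2\E_u\ip{\xi,\psi}^2 .
\]
Exponentiating and averaging over $\xi$ gives
\[
\frac{\E\Phi(p')}{\Phi(p)}\ge1+\eta^2\big(4V_p-6V_u+2\|w\|_2^2\big)-\eta^3\poly(m)\ge1+0.3\,\eta^2-\eta^3\poly(m),
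\]
which is at least $1+\eta^2/4$ for a suitable $\eta=1/\poly(m)$.
\end{proof}

\subsection{From a Tester to a Short List}

A \emph{tester of cost $s$} takes a distribution $p$ on a centered instance and runs in time $s\,\poly(m)$. With high probability it does one of three things: it correctly declares that $p$ is bounded, it lists the nonzero entries of a witness, or it constructs and samples a progress step.

\begin{algorithm}[h]
\caption{One run of the decoder}\label{alg}
\begin{algorithmic}[1]
\State Pick a random data point, and let $c_0$ be its copy with all entries of magnitude at most $B/4$ set to zero.
\State Subtract $c_0$ from all points, discard those outside $[-B,B]^n$, and let $p$ be uniform on the rest.
\For{$L=\lceil2\gamma^{-1}\log(2/\alpha^4)\rceil$ rounds}
\State Run the tester. If it declares $p$ bounded, \Return $h_k(c_0+\E_px)$.
\State Otherwise update $p$ by a progress step, from the tester or from Lemma~\ref{lem:step}.
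\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Decoding]\label{thm:reduce}
Given a tester of cost $s\ge n$, one can compute in time $s\,\poly(m)$ a list of at most $2/\alpha$ vectors that, with probability $0.99$, contains a vector within $O(t\alpha^{-1/t})$ of $\mu$.
\end{theorem}

\begin{proof}
We make $C/\alpha^5$ independent runs of Algorithm~\ref{alg}, abandon any run that exceeds its time bound, and prune the results.

\emph{Some run succeeds.} With probability $\alpha$ the chosen point is an inlier. Then $c_0$ is supported inside the support of $\mu$, and $\|\mu-c_0\|_\infty\le B/2$. So no inlier is discarded, the shifted instance is centered, its mean is $k$-sparse, and initially $\Phi(p)\ge\alpha^4$.

Let $\Psi_j$ be $(1+\gamma)^{-j}\Phi(p)$ after $j$ steps. Freeze this process when the run returns, and set it to $1$ forever if a subroutine fails. It is a submartingale with values in $[0,1]$. Call the run successful if it returns with $p$ bounded and $\Phi(p)\ge\alpha^4/2$. If the run is unsuccessful and no subroutine fails, then $\Psi_L\le\alpha^4/2$. Hence
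\[
\alpha^4\le\E\Psi_L\le\Pr[\text{success}]+\alpha^4/2+2L\cdot2^{-m}.
\]
So, given that an inlier was chosen, the run succeeds with probability at least $\alpha^4/4$. With probability $0.99$ some run succeeds.

\emph{A successful run is accurate.} We work in the shifted coordinates. Fix a $k$-sparse unit $v$ and let $f(x)=\ip{v,x-\E_px}/(300t)$. Boundedness and Jensen's inequality give $\E_p|f|^t\le1$. Since $\KL(u\|p)\le\log(2/\alpha)$, the Gibbs variational inequality gives
\[
t\,\E_u\log(1+|f|)\le\KL(u\|p)+\log\E_p(1+|f|)^t\le\log(2/\alpha)+t\log2 .
\]
For every $x$ we have $1+|f(\mu)|\le(1+|f(x)|)(1+|f(x)-f(\mu)|)$. Also $\E_u\log(1+|f(x)-f(\mu)|)\le\log2$ by \eqref{eq:inlier}. Taking logarithms and averaging over $u$ yields $|f(\mu)|\le4(2/\alpha)^{1/t}$. By Fact~\ref{fact:trunc}, the output is within $\varrho=Ct\alpha^{-1/t}$ of $\mu$.

\emph{Pruning.} We use a variant of the list reduction of \cite{DKS18}. Greedily select a maximal set of candidates with pairwise distances above $4\varrho$. If it has at most $2/\alpha$ members, output it. Otherwise take $\lfloor2/\alpha\rfloor+1$ of its members and assign each data point to the nearest one. Some member receives fewer than $g/2$ points. Delete that candidate and start again.

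Suppose $\|c-\mu\|_2\le\varrho$ and a point $x$ is assigned to $c'$ rather than $c$. Then $\ip{e,x-\mu}\ge\varrho$ for the $2k$-sparse unit vector $e$ in the direction of $c'-c$. By \eqref{eq:inlier}, $\E_u\ip{e,x-\mu}^t\le2^{t+1}$. So $c$ loses at most a $(2/\alpha)2^{t+1}\varrho^{-t}<1/2$ fraction of the inliers, and it is never deleted. The final list has a member within $5\varrho$ of $\mu$.
\end{proof}

\subsection{A Certificate with Bounded Coefficients}

Assume now that $D$ satisfies Definition~\ref{def:cert} with $M=1$, and that $k\ge2$. We restrict the certificate to a random set on which the constraint $\sum_iz_i=k$ disappears.

Draw distinct indices $i_0,\dots,i_{k-1}$ uniformly. If $k\le n/2$, place every other index independently and uniformly in one of the blocks $J_1,\dots,J_{k-1}$. If $k>n/2$, let $J_j=\{i_j\}$ instead. Write $J=\bigcup_jJ_j$ and $v_0=v_{i_0}$. Let $\cV$ be the set of pairs $(v,z)$ such that $z\in\{0,1\}^J$ has at most one nonzero entry in each block, and $v$ is a unit vector supported on $\{i_0\}\cup\{i:z_i=1\}$.

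\begin{lemma}\label{lem:color}
(i) On $\cV$, the polynomial $2^t-T_D(v)$ agrees with a sum of squares of degree at most $d$. (ii) For any $p$, with probability at least $1/16$, the maximum of $T_p(v)$ on $\cV$ is at least $16^{-t}$ times its maximum over $k$-sparse unit vectors.
\end{lemma}

\begin{proof}
(i) If $k\le n/2$, extend $z$ by $z_{i_0}=1$ and $z_{i_j}=1-\sum_{i\in J_j}z_i$. If $k>n/2$, replace $z$ by the indicator vector of $\{i_0,\dots,i_{k-1}\}$. Either substitution is affine and maps $\cV$ into the zero set of $\mathcal A_k$. So $1-\E_D\ip{v,X-\mu}^t$ agrees on $\cV$ with a sum of squares of degree at most $d$. Moreover $2^t\E_D\ip{v,X-\mu}^t-T_D(v)$ is a sum of squares, because the binary form $2^{t-1}(a^t+b^t)-(a-b)^t$ is nonnegative.

(ii) Let $A$ be the maximum of the seminorm $\|w\|_T=T_p(w)^{1/t}$ over $k$-sparse unit vectors. Splitting a maximizer in two gives a $\lceil k/2\rceil$-sparse $w$ with $\|w\|_2\le1$ and $\|w\|_T\ge A/2$. Let $\tilde w$ keep those coordinates of $w$ that lie in a block containing no other index of its support. All coordinates are kept with the same probability, and this probability is at least $1/4$. Indeed, it is at least $\frac12\big(1-\frac{\lceil k/2\rceil-1}{k-1}\big)$ if $k\le n/2$, and it equals $(k-1)/n$ otherwise. By convexity $\E\|\tilde w\|_T\ge A/8$. As $\|\tilde w\|_T\le A$, we have $\|\tilde w\|_T\ge A/16$ with probability at least $1/16$. Both vectors $\tilde w\pm(1-\|\tilde w\|_2^2)^{1/2}e_{i_0}$ extend to points of $\cV$, and one of them has seminorm at least $\|\tilde w\|_T$.
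\end{proof}

A monomial is \emph{reduced} if it has the form $v_0^e\prod_{i\in I}y_i$, where $e\in\{0,1\}$, the \emph{index set} $I\subseteq J$ meets each block at most once, and $y_i\in\{z_i,v_i,v_i^2,\dots\}$.

\begin{lemma}\label{lem:reduced}
Every polynomial $f$ of degree at most $d$, possibly vector-valued, agrees on $\cV$ with a unique combination of reduced monomials of degree at most $d$. This combination has degree at most $\deg f$, and its coefficients have norm at most $d^{O(d)}\sup_\cV\|f\|_2$.
\end{lemma}

\begin{proof}
For existence, set $v_i=0$ outside $J\cup\{i_0\}$ and replace $v_0^2$ by $1-\sum_{i\in J}v_i^2$. Then use $z_i^2=z_i$ and $z_iv_i=v_i$, and drop the monomials that meet a block twice.

Uniqueness follows from the bound, which we now prove for any reduced combination $f=f_0+v_0f_1$ with $\|f\|_2\le1$ on $\cV$. Here $f_0,f_1$ do not involve $v_0$. Fix an index set $I$ with $|I|\le d$, and numbers $v_i$ for $i\in I$ with $|v_i|\le(2d)^{-1/2}$. For $I'\subseteq I$, let $z$ be the indicator of $I'$ and keep the $v_i$ with $i\in I'$. This gives two points of $\cV$, with opposite values of $v_0$ and $|v_0|\ge2^{-1/2}$. So $f_0$ and $f_1$ have norm at most $\sqrt2$ there. Inclusion--exclusion over $I'$ isolates the terms of $f_e$ whose index set is exactly $I$, with each $z_i$ replaced by $1$. Distinct terms give distinct monomials in $(v_i)_{i\in I}$, and their sum has norm at most $2^{d+1}$. Rescale and apply Fact~\ref{fact:poly}(i).
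\end{proof}

Write $[f]$ for this vector of coefficients. For a matrix $Q$ indexed by the reduced monomials $\mathfrak a,\mathfrak b$ of degree at most $d/2$, let $\cF Q=[\sum Q_{\mathfrak{ab}}\,\mathfrak a\mathfrak b]$. By Lemma~\ref{lem:color}(i), $2^t-T_D=\|f\|_2^2$ on $\cV$ for a vector-valued $f$ of degree at most $d/2$. Since $T_D(v)\ge0$, we have $\|f\|_2\le2^r$ on $\cV$. The Gram matrix $Q^*$ of the coefficients of $f$ therefore satisfies
\begin{equation}\label{eq:qstar}
\cF Q^*=[2^t-T_D(v)],\qquad Q^*\in\cQ_{\Lambda_0},\qquad\Lambda_0=d^{O(d)}.
\end{equation}

Reduction never removes an index of $J$ from a surviving monomial. So each coordinate of $\cF Q$ is a combination of $d^{O(d)}$ entries of $Q$, with coefficients of size $d^{O(d)}$. The same is true of the map $P\mapsto[\ip{P,v^{\otimes j}}]$ for $j\le t$. We refer to this property as \emph{locality}.

\subsection{The Tester and the Proof of Theorem~\ref{thm:main}}

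\begin{lemma}\label{lem:tester1}
If $D$ satisfies Definition~\ref{def:cert} with $M=1$, there is a tester of cost $n^d$.
\end{lemma}

\begin{proof}
Compute $T_p$ and put $R'=2^tR$. Suppose first that $k=1$. If $T_p(e_i)\le2R'$ for all $i$, then $p$ is bounded. If $T_p(e_i)>2R'$, then $Z=e_i^{\otimes t}/T_p(e_i)$ and $E=0$ form a witness, because $T_u(e_i)\le2^t+1$.

For $k\ge2$, draw $\cV$ and apply Lemma~\ref{lem:sdp} to $\cF$ with
\[
\cB=\big\{[R'-T_p(v)+P(v)]:\|P\|_\infty\le R'k^{-r}\big\},\qquad\eps=(2k+1)^{-d},\qquad\Lambda=(dkB)^{C'd}.
\]
Here $P$ ranges over tensors of order $t$, and $C'$ is a large constant chosen last. There are at most $(2n+1)^d$ reduced monomials of degree at most $d$. By locality, the call takes time $n^d\poly(m)$. We make $Cm$ such calls with independent choices of $\cV$.

At any point of $\cV$, the absolute values of all monomials of degree at most $d$ sum to at most $1/\eps$. So outcome (a) implies $T_p(v)\le2R'+1$ on $\cV$. If every call has outcome (a), we declare $p$ bounded. By Lemma~\ref{lem:color}(ii) and the inequality $16^t(2R'+1)\le(300t)^t$, with high probability this does not happen when $p$ is not bounded.

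Suppose that some call has outcome (b). Let $\ell(f)=\ip{y,[f]}$ and $Y_{\mathfrak{ab}}=\ell(\mathfrak a\mathfrak b)$. Let $\tilde Z$ be the symmetric tensor with $\ip{\tilde Z,P}=\ell(P(v))$ for all $P$. By locality $\|\tilde Z\|_1\le d^{O(d)}$. Put $\Gamma=\ip{\tilde Z,T_p}$ and $A=\ell(1)+k^{-r}\|\tilde Z\|_1$. Choosing the worst $P$ in (b) gives
\begin{equation}\label{eq:b1}
\ip{Y,Q}+\Gamma\ge R'A+\eps/4\qquad\text{for all }Q\in\cQ_\Lambda .
\end{equation}
Both $|\Gamma|$ and $R'|A|$ are at most $(dB)^{O(d)}$, whatever the value of $\Lambda$. By scaling, $\ip{Y,Q}\ge-\eta$ on $\cQ_1$, where $\eta=(dB)^{O(d)}/\Lambda$. In particular $A\ge\ell(1)\ge-\eta$. Taking $Q=0$ in \eqref{eq:b1} now gives $\Gamma\ge R'A+\eps/4\ge\eps/8$. By \eqref{eq:qstar} and $\|T_u-T_D\|_\infty\le k^{-r}$,
\[
\ip{\tilde Z,T_u}\le2^t\ell(1)-\ip{Y,Q^*}+k^{-r}\|\tilde Z\|_1\le2^tA+\Lambda_0\eta\le\Gamma/R .
\]
Thus $Z=\tilde Z/\Gamma$ satisfies (W1).

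As a matrix, $\tilde Z=\Pi^\top Y\Pi$, where $\Pi$ is the map $P\mapsto[\ip{P,v^{\otimes r}}]$. Let $\Delta$ be the diagonal matrix that \eqref{eq:dual} provides for $Y$. Then $\tilde Z+\Pi^\top\Delta\Pi\succeq0$, and by locality $\|\Pi^\top\Delta\Pi\|_1\le d^{O(d)}\eta\le\zeta\Gamma$. So $Z$ and $E=0$ form a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale to $M=1$. Since $\lambda^{2t}=\max(1,M^{-2})$, the stated sample size gives $\theta\le k^{-r}$ in Lemma~\ref{lem:sample}. Apply Theorem~\ref{thm:reduce} with the tester of Lemma~\ref{lem:tester1}, and undo the scaling.
\end{proof}

\section{Below the Moment Tensor: Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

In this section $N=n^r$. We construct a tester of cost $N^{5/3}=n^{5t/6}$.

\subsection{Certificates with Few Large Entries}

Let $\xi_1,\dots,\xi_j$ be arbitrarily dependent random vectors with $\|\ip{v,\xi_i}\|_{L_q}\le L$ for all unit $v$, where $q\ge\max(j,2)$. Let $(\xi_1',\dots,\xi_j')$ be an independent copy of the tuple. Conditioning on $\xi_i'$ shows that $\|\ip{\xi_i,\xi_i'}\|_{L_q}\le L\,\big\|\|\xi_i'\|_2\big\|_{L_q}\le L^2\sqrt n$. By H\"older's inequality, $H=\E[\xi_1\otimes\dots\otimes\xi_j]$ satisfies
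\begin{equation}\label{eq:frob}
\|H\|_\infty\le L^j,\qquad\|H\|_F^2=\E\prod_i\ip{\xi_i,\xi_i'}\le L^{2j}n^{j/2}.
\end{equation}
We need the same kind of bound for a certificate. For an $n^j\times n^j$ matrix, put $|Q|=\max(\|Q\|_\infty,n^{-j/2}\|Q\|_F)$. This norm is invariant under permutations of the modes, and it satisfies $|\Id|=1$ and $|Q\otimes Q'|\le|Q|\,|Q'|$.

Certificates for our two classes are known to exist \cite{DHPT24,KS17}. What the next lemma adds is the bound on their size. In the Poincar\'e case we follow the recursion of \cite{KS17}.

\begin{lemma}\label{lem:thin-cert}
If $D$ is $\sigma$-subgaussian or $\sigma$-Poincar\'e, then $M\|v\|_2^t-T_D(v)$ is represented by a matrix $Q^*\succeq0$ with $|Q^*|\le t^{O(t)}M$. Here $M\ge\sigma^t$ depends only on $\sigma$, $t$ and the class, and $M^{1/t}$ is $O(\sigma\sqrt t)$ or $O(\sigma t)$, respectively.
\end{lemma}

\begin{proof}
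Let $Y=X-X'$ for independent $X,X'\sim D$, and let $m_j(v)=\E\ip{v,Y}^j$.

\emph{Subgaussian case.} Van Handel \cite{vH25} proved that every centered $1$-subgaussian vector $Y_0$ can be coupled with a standard Gaussian vector $G_0$ so that $Y_0=c\,\E[G_0\mid Y_0]$, for a universal constant $c$. Hence $Y=\E[G\mid Y]$ with $G\sim\mathcal N(0,s^2\Id)$ and $s=C\sigma$. The binary form $F(a,b)=b^t-a^t-ta^{t-1}(b-a)$ is nonnegative by convexity, and
\[
\E F(\ip{v,Y},\ip{v,G})=(t-1)!!\,s^t\|v\|_2^t-m_t(v).
\]
Write $F=q_1^2+q_2^2$ as in Fact~\ref{fact:poly}(ii). Take $M=(t-1)!!\,s^t$ and $Q^*=\sum_i\E\, q_i(Y,G)q_i(Y,G)^\top$. The bound on $|Q^*|$ follows from \eqref{eq:frob}.

\emph{Poincar\'e case.} The vector $Y$ is symmetric and $s$-Poincar\'e with $s=\sqrt2\sigma$. In particular its unit marginals have $L_q$ norm $O(sq)$. Let $\Sigma_j=\E Y^{\otimes2j}\succeq0$. For a tensor $A$ of order $j$ put $f_A(y)=\ip{A,y^{\otimes j}}$, and let $P_j\succeq0$ be the matrix of the quadratic form
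\[
A\mapsto s^2\E\|\nabla f_A(Y)\|_2^2-\Var f_A(Y).
\]
It represents $s^2j^2\|v\|_2^2m_{2j-2}-m_{2j}+m_j^2$. It is the sum of $j^2$ permuted copies of $s^2\Sigma_{j-1}\otimes\Id$ and of $\E Y^{\otimes j}\otimes\E Y^{\otimes j}-\Sigma_j$. So $|P_j|\le(Csj)^{2j}$ by \eqref{eq:frob}. Starting from $S_0=0$ and $c_0=1$, define
\[
S_j=P_j+s^2j^2\,S_{j-1}\otimes\Id+S_{j/2}\otimes(c_{j/2}\Id+\Sigma_{j/2}),\qquad c_j=s^2j^2c_{j-1}+c_{j/2}^2 .
\]
Here $\otimes$ is the Kronecker product, and the last term of each sum is omitted for odd $j$, when $m_j=0$. By induction, $S_j$ is PSD, it represents $c_j\|v\|_2^{2j}-m_{2j}$, and $s^{2j}\le c_j\le(sj)^{2j}$. Also $|S_j|\le(Csj)^{2j}+s^2j^2|S_{j-1}|+(Csj)^j|S_{j/2}|$. By induction this gives $|S_j|\le(C'sj)^{2j}$ for a large enough constant $C'$. Take $M=c_r$ and $Q^*=S_r$.
\end{proof}

\subsection{Locating the Large Entries of a Gram Matrix}

The next lemma is a version of Valiant's correlation detection \cite{Val15} (see also \cite{KKK18}), combined with hashing as in \cite{Pag13}. We include a proof because we must allow as many as $N^{4/3}$ intermediate entries.

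\begin{lemma}\label{lem:heavy}
Let $A=UU^\top$, where $U\in\R^{N\times\ell}$ is given and has rows $U_a$ of norm at most $1$. Let $0<\rho<1$ and $P\ge1$. Suppose that at most $PN^{4/3}$ entries of $A$ exceed $(\rho/2)^{50}$ in magnitude. Then, with probability $1-\delta$, all entries of magnitude at least $\rho$ can be listed in time $N^{5/3}\poly(P,\ell,1/\rho,\log(N/\delta))$.
\end{lemma}

\begin{proof}
Call an entry heavy if it exceeds $(\rho/2)^{50}$ in magnitude. By sampling $O(N^{1/3}\log(N/\delta))$ entries from each row, find a set of $O(PN^{2/3})$ rows that includes every row with more than $N^{2/3}$ heavy entries. Compute these rows and the diagonal directly, and remove these rows and the corresponding columns.

Give index $a$ the sign of $\ip{U_a,G}+(1-\|U_a\|_2^2)^{1/2}G'_a$, for independent standard Gaussian vectors $G,G'$. For $a\ne b$ these signs have correlation $\frac2\pi\arcsin A_{ab}$, whose magnitude lies between $|A_{ab}|/2$ and $|A_{ab}|$. Let $q$ be the least positive integer with $\beta:=(\rho/2)^q\le N^{-0.01}$, so that $\beta\ge\rho N^{-0.01}/2$. Let $\chi\in\{\pm1\}^N$ be the entrywise product of $q$ independent sign vectors. Off the diagonal, $|\E\chi_a\chi_b|\ge\beta$ if $|A_{ab}|\ge\rho$, and $|\E\chi_a\chi_b|\le\beta^{50}\le N^{-1/2}$ if $A_{ab}$ is not heavy.

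Put $K=CP\rho^{-2}\log N$, $N_1=\lceil KN^{0.63}\rceil$ and $N_2=\lceil KN^{0.7}\rceil$. Let $\tilde A$ be the average of $N_1$ independent copies of $\chi\chi^\top$. Hash its rows, and independently its columns, into $N_2$ buckets with independent random signs, and sum within buckets. The resulting sketch is the product of an $N_2\times N_1$ matrix and an $N_1\times N_2$ matrix. Up to the permitted factors, forming these matrices takes time $N^{1.63}$. Multiplying them takes time $N^{0.14+0.63\cdot2.38}\le N^{1.64}$, since the matrix multiplication exponent is below $2.38$ \cite{CW90}.

Fix $a\ne b$ with $|A_{ab}|\ge\rho$. The cell containing $(a,b)$ equals $\pm\E\chi_a\chi_b$ plus an error. Another entry of $\tilde A$ falls in this cell with probability $1/N_2$ if it shares a row or column with $(a,b)$, and with probability $1/N_2^2$ otherwise. Its second moment is at most $1$, and at most $1/N+1/N_1$ if it is off the diagonal and not heavy. Because of the random signs, the second moment of the error is
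\[
O\Big(\frac1{N_1}+\frac{N^{2/3}+N/N_1}{N_2}+\frac{PN^{4/3}+N^2/N_1}{N_2^2}\Big)=O\big(PN^{-0.03}/K\big)=O\big(\beta^2/(C\log N)\big).
\]
For each bit of the row index, compute the same sketch after zeroing the rows in which that bit is $0$. Do likewise for the columns. The error bound still applies. By Chebyshev's inequality, with probability at least $1/2$ all $O(\log N)$ errors in the cell of $(a,b)$ are below $\beta/2$. In that case, comparing the magnitudes of these values with $\beta/2$ spells out $a$ and $b$. Decode a pair from each of the $N_2^2$ cells, check each pair directly, and repeat $O(\log(N/\delta))$ times.
\end{proof}

\subsection{The Fast Tester and the Proof of Theorem~\ref{thm:fast}}

Rescale so that $M=1$ in Lemma~\ref{lem:thin-cert}. Then $\sigma\le1$, so we may take $\lambda=1$. Moreover $\E_D\ip{v,X-\mu}^t\le T_D(v)\le1$ for all unit $v$, and $|Q^*|\le\Lambda_0$ for some $1\le\Lambda_0\le t^{O(t)}$. For a large absolute integer constant $C'$, set
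\[
\kappa=(tkB)^t,\quad\eps=\frac1\kappa,\quad\Lambda=\kappa^{C'},\quad\tau=\Big(\frac\eps{2\Lambda}\Big)^{50},\quad\tau_0=\frac\tau\Lambda,\quad F=\frac\Lambda{\tau_0^3},\quad N'=F^3N .
\]
Note that $R,(2B)^t\le\kappa$, and that $\Lambda_0,1/\zeta\le\kappa^{O(1)}$ with exponents independent of $C'$.

\begin{lemma}\label{lem:tester2}
If $\theta\le\tau_0/(4\kappa)$, there is a tester of cost $N^{5/3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: making the moments thin.} Call a tensor of order $j$ \emph{thin} if at most $Fn^{j/2}$ of its entries exceed $\tau_0$ in magnitude. In a centered instance $\|\mu\|_2\le B\sqrt k$. So \eqref{eq:frob} gives $\|\E_DX^{\otimes j}\|_F^2\le\kappa^2n^{j/2}$ for $j\le t$. Expanding around $\mu$ and using Lemma~\ref{lem:sample} gives $\|\E_ux^{\otimes j}-\E_DX^{\otimes j}\|_\infty\le\kappa\theta\le\tau_0/4$. Hence at most $16\kappa^2n^{j/2}/\tau_0^2$ entries of $\E_ux^{\otimes j}$ exceed $\tau_0/2$ in magnitude. In particular this tensor is thin.

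For each $j\le t$, evaluate $n^{j/2}\poly(m)$ random entries of $\E_px^{\otimes j}$. With high probability, we correctly conclude either that it is thin or that at least $Fn^{j/2}/4$ of its entries exceed $\tau_0$ in magnitude. In the second case, draw one such entry uniformly by rejection sampling. Let $f$ be its monomial, signed so that $\E_pf>\tau_0$. We have $|f|\le\kappa$ on the data. The probability that $\E_uf>\tau_0/2$ is at most $64\kappa^2/(F\tau_0^2)\le\tau_0/(4\kappa)$. So the expectation of $\E_pf-\E_uf$ is at least $\tau_0/4$. For $p'=p\cdot(1-\eta(f-\E_pf))$ with $\eta=\tau_0/(32\kappa^2)$, we get
\[
\E\Phi(p')/\Phi(p)\ge1+4\E\E_u\log(p'/p)\ge1+\eta\tau_0-16\eta^2\kappa^2=1+\eta\tau_0/2 .
\]
This is a progress step, and the tester returns it.

From now on all the tensors $\E_px^{\otimes j}$ with $j\le t$ are thin. A mixed moment is a permuted tensor product of at most three thin tensors whose orders sum to $t$. Therefore
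\begin{equation}\label{eq:mixed}
\text{its entries are at most $\kappa$ in magnitude, and all but $N'$ of them are at most }\kappa\tau_0 .
\end{equation}
The tensor $T_p$ is a signed sum of $2^t$ mixed moments, so at most $\kappa N'$ of its entries exceed $\tau$ in magnitude. It is also the Gram matrix of $N$ explicit vectors in dimension at most $m^2$. Applying Lemma~\ref{lem:heavy} to $T_p/\Lambda$ with $\rho=\eps/\Lambda$, we list the entries of $T_p$ of magnitude at least $\eps$. Let $\Omega_1\subseteq[n]^t$ consist of their positions and the support of $\Sym\Id$, where $\Id$ is the $N\times N$ identity.

\emph{Step 2: the restricted program.} Let $\cP$ contain each position of an $N\times N$ matrix independently with probability $N^{-1/3}$. For a set $\Omega\subseteq[n]^t$ closed under permutations, consider the system
\begin{equation}\label{eq:prog}
(\Sym Q)_I=(R\,\Sym\Id-T_p)_I\quad(I\in\Omega),\qquad\frac\eps\tau Q_{ab}=\frac\eps\tau h_{ab}\quad((a,b)\in\cP).
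\end{equation}
Here $Q\in\cQ_\Lambda$, and $h\in\R^\cP$ satisfies $\|h\|_\infty\le\Lambda$ and $\|h\|_1\le\Lambda N'$. Lemma~\ref{lem:sdp} applies with accuracy $\eps$ and takes time $(N^{5/3}+|\Omega|)\poly(m)$. In outcome (a), the factor $U$ has at most $\ell$ columns, for a bound $\ell=\poly(m)$ that is fixed before $\cP$ is drawn.

We claim that, for a suitable $P=\poly(m)$ and with high probability over $\cP$, every $Q$ that can occur in outcome (a) has fewer than $PN^{4/3}$ entries of magnitude above $4\tau$. Round the entries of $U$ toward zero to multiples of $\tau/(2\ell\Lambda)$. This changes each entry of $Q$ by at most $\tau$, and there are only $\exp(N\poly(m))$ rounded matrices. Fix a rounded matrix with at least $PN^{4/3}$ entries above $3\tau$. By the Chernoff bound, at least $PN/2$ of them lie in $\cP$, except with probability $e^{-PN/8}$. For large $P$, a union bound makes this true of all rounded matrices at once. A counterexample $Q$ would then have $PN/2$ entries above $2\tau$ in $\cP$. In outcome (a) we have $|Q_{ab}-h_{ab}|\le\tau$ on $\cP$, so $\|h\|_1\ge\tau PN/2$. This exceeds $\Lambda N'$ for large $P$, which proves the claim.

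\emph{Step 3: adding constraints.} For $j=1,\dots,\Lambda/\eps$, solve \eqref{eq:prog} with $\Omega=\Omega_j$. On outcome (b), go to Step 4. On outcome (a), with matrix $Q_j$, the claim allows us to apply Lemma~\ref{lem:heavy} to $Q_j/\Lambda$ and list the entries of $Q_j$ of magnitude at least $\eps$. Add all permutations of their positions to $\Omega_j$ to obtain $\Omega_{j+1}$. All these sets have size at most $N^{4/3}\poly(m)$, so the total time is $N^{5/3}\poly(m)$.

Suppose that every round has outcome (a). The entries of the residual $\Sym Q_j-R\,\Sym\Id+T_p$ have magnitude at most $\eps$ on $\Omega_j$, at most $2\eps$ outside $\Omega_{j+1}$, and at most $\Lambda+\eps$ on $\Omega_{j+1}\setminus\Omega_j$. Each position is of the last kind in at most one round. So the average of the $\Lambda/\eps$ residuals has $\ell_\infty$ norm at most $3\eps$. Since $Q_j(v)\ge0$, it follows that $T_p(v)\le R+3\eps k^r\le R+3$ for all $k$-sparse unit $v$. We declare $p$ bounded.

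\emph{Step 4: extracting a witness.} In outcome (b), split $y=(y',y'')$ according to the two groups of constraints and extend both parts by zeros. Put $\tilde Z=\Sym y'$, $\tilde E=(\eps/\tau)y''$ and $\Gamma=\ip{\tilde Z,T_p}$. Then $\|\tilde Z\|_1\le1$ and $\|\tilde E\|_1\le1/\tau$. For all admissible $Q$ and $h$,
\begin{equation}\label{eq:b2}
\ip{\tilde Z+\tilde E,Q}-\ip{\tilde E,h}+\Gamma\ge R\tr\tilde Z+\eps/4 .
\end{equation}
Both $|\Gamma|$ and $R|\tr\tilde Z|$ are at most $\kappa$. Let $\eta=2\kappa/\Lambda$. Taking $h=0$ shows that $\ip{\tilde Z+\tilde E,Q}\ge-\eta$ on $\cQ_1$. Taking $Q=0$ shows that any $N'$ entries of $\tilde E$ have total magnitude at most $\eta$. Consequently, if $\|H\|_\infty\le A$ and all but $N'$ entries of $H$ are at most $A\tau_0$ in magnitude, then
\begin{equation}\label{eq:E}
|\ip{\tilde E,H}|\le A\eta+A\tau_0/\tau\le2A\eta .
\end{equation}

With $H=\Id$ and $A=1$, we get $\tr\tilde Z\ge-3\eta$. Taking $Q=0$ and $h=0$ in \eqref{eq:b2} then gives $\Gamma\ge R\tr\tilde Z+\eps/4\ge\eps/8$. Next, at most $\Lambda_0^2N/\tau_0^2\le N'$ entries of $Q^*$ exceed $\tau_0$ in magnitude. So \eqref{eq:E} applies to $H=Q^*$ with $A=\Lambda_0$, and
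\[
\tr\tilde Z-\ip{\tilde Z,T_D}=\ip{\tilde Z,Q^*}\ge-3\Lambda_0\eta .
\]
It follows that $R\ip{\tilde Z,T_u}\le R\tr\tilde Z+R(3\Lambda_0\eta+\theta)\le\Gamma$.

Let $Z=\tilde Z/\Gamma$ and $E=(\tilde E+\tilde E^\top)/(2\Gamma)$. We have just shown (W1). Property (W2) follows from \eqref{eq:dual}, since $\eta/\Gamma\le\zeta$. Property (W3) follows from \eqref{eq:mixed} and \eqref{eq:E}, since $2\kappa\eta/\Gamma\le\zeta$. The witness has at most $N^{5/3}\poly(m)$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Lemma~\ref{lem:tester2} requires $\theta\le\kappa^{-C_1}$ for an absolute constant $C_1$, and this also gives $\theta\le k^{-r}$. Take $g=\lceil(tk\log n)^{C_2t}\rceil$. Then $B=O(C_2t\log(tn))$, so $\kappa\le(tk\log n)^{O(t\log C_2)}$. The requirement therefore holds for a large enough absolute constant $C_2$. Apply Theorem~\ref{thm:reduce} with cost $N^{5/3}=n^{5t/6}$, and undo the scaling by $M^{1/t}$.
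\end{proof}

\section{Statistical Query Lower Bound}

An SQ algorithm with tolerance $\tau$ has access to a distribution only through adaptively chosen functions $\varphi:\R^n\to[-1,1]$. For each one it receives a number within $\tau$ of $\E\varphi$. We let the distribution be a mixture $\alpha D+(1-\alpha)D'$ with $D'$ arbitrary. Theorem~\ref{thm:sq-informal} is the case $\rho=2K\alpha^{-1/t}$ of the following result.

\begin{theorem}[SQ Lower Bound]
For every even $t$ there is $c_t>0$ with the following property. Let $4\le k\le n$, $1\le\rho\le\sqrt k$ and $\alpha\rho^{t-2}\le c_t$. Suppose that an SQ algorithm outputs at most $n/10$ vectors, and that whenever $D$ is $1$-subgaussian with a $k$-sparse mean $\mu$, one of them is within $\rho/2$ of $\mu$ with probability at least $1/2$. Then the algorithm makes at least $c_t\tau^2(n/\rho^2)^t$ queries.
\end{theorem}

\begin{proof}
We construct a mixture on the Boolean cube in which any $t-1$ coordinates are uniform. We then use the standard Parseval argument for parities \cite{Kea98}.

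For $x\in\{\pm1\}^k$ let
\[
H_b(x)=\frac12\prod_i\Big(1+\frac{bx_i}{\sqrt k}\Big)+\frac12\prod_i\Big(1-\frac{bx_i}{\sqrt k}\Big).
\]
Its Fourier coefficient at $I$ is $(b^2/k)^{|I|/2}$ if $|I|$ is even, and zero otherwise. For $0\le j<r$ put $b_j=\sqrt{j/r}$, and let $\ell_j$ be the Lagrange basis polynomials for the nodes $b_j^2$. Then $G_b=H_b-\sum_j\ell_j(b^2)H_{b_j}$ has no nonzero Fourier coefficients of degree below $t$. For $b\ge1$ we have $\sum_j|\ell_j(b^2)|\le Ab^{t-2}$, where $A\ge1$ depends only on $t$.

Let $y=\sum_ix_i/\sqrt k$. From $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, we get $H_1\ge\cosh(y)/e$ and $0\le H_{b_j}\le\cosh(y\sqrt{1-1/r})$. So $H_1-2A\max_jH_{b_j}\ge-1/\eps$ for some $\eps\in(0,1]$ that depends only on $t$. Assume $2\alpha\rho^{t-2}\le\eps$, and put $f=1+2\alpha G_\rho+\eps G_1$. Then
\[
f\ge2\alpha H_\rho+1+\eps\big(H_1-2A\max_jH_{b_j}\big)\ge\alpha\prod_i\Big(1+\frac{\rho x_i}{\sqrt k}\Big).
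\]
Hence $f$ is a density with respect to the uniform measure. It has a component of weight $\alpha$ that is a product distribution whose mean has norm $\rho$. Its Fourier coefficients of degree $j$ vanish for $0<j<t$, and have magnitude at most $4A(\rho^2/k)^{j/2}$ for $j\ge t$.

Plant $f$ on $k$ random coordinates of $\{\pm1\}^n$ with random signs, and make the other coordinates uniform. The inliers are $1$-subgaussian by Hoeffding's inequality. For a fixed query $\varphi$, consider the difference between its expectations under the planted and the uniform distribution. The random signs make the Fourier terms orthogonal, so the mean square of this difference is at most
\[
\sum_{|I|\ge t}\hat\varphi(I)^2\,(k/n)^{|I|}\cdot16A^2(\rho^2/k)^{|I|}\le16A^2(\rho^2/n)^t .
\]
Run the algorithm on the exact answers for the uniform distribution. If it makes at most $\tau^2(n/\rho^2)^t/(160A^2)$ queries, then with probability at least $0.9$ all these answers are also valid for the planted distribution. The list that it produces in this run is independent of $\mu$. A vector $c$ within $\rho/2$ of $\mu$ is nonzero and satisfies $\ip{c,\mu}^2\ge\frac34\rho^2\|c\|_2^2$, whereas $\E\ip{c,\mu}^2=\rho^2\|c\|_2^2/n$ for fixed $c$. By Markov's inequality, the success probability is at most $0.1+\frac n{10}\cdot\frac4{3n}<\frac12$.
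\end{proof}

\appendix
\section{Omitted Background}\label{app}

\begin{fact}[{\cite{AK07}; see \cite[Theorems 1.1 and 2.2]{LP19}}]\label{fact:ak}
Let $Y$ be a symmetric $N\times N$ matrix with at most $s$ nonzero entries, where $s\ge N$. In time $s\,\poly(1/\eps,\log(N/\delta))$ and with probability $1-\delta$, one can find a matrix $U$ with $\poly(1/\eps,\log(N/\delta))$ columns such that $UU^\top\in\cQ_1$ and $\ip{Y,UU^\top}\ge\max_{Q\in\cQ_1}\ip{Y,Q}-\eps\|Y\|_1$.
\end{fact}

The cited algorithms return their solution as $S\exp(A)S$, where $S$ is diagonal and $A$ is sparse with norm $\poly(1/\eps,\log N)$. To get $U$, apply $S\exp(A/2)$ to $O(\eps^{-2}\log(N/\delta))$ Gaussian vectors by a truncated Taylor series, and normalize. By the Johnson--Lindenstrauss lemma this changes each entry of the solution by $O(\eps)$.

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Run multiplicative weights \cite{AHK12} on the $2N_1$ signed coordinates. In each round this gives a vector $y$ with $\|y\|_1\le1$. The matrix of the functional $Q\mapsto\ip{y,\cF Q}$ has $O(sW)$ nonzero entries and $\ell_1$ norm at most $W^2$. By Fact~\ref{fact:ak}, in time $s\,\poly(W)$ we find a factored $Q\in\cQ_\Lambda$ and a point $b\in\cB$ that minimize $\ip{y,\cF Q-b}$ to within $\eps/4$. If the value exceeds $\eps/2$, then $y$ satisfies (b). Otherwise use $\cF Q-b$ as the gain vector of this round. Its entries are at most $W^3+W$ in magnitude, so after $\poly(W)$ rounds the average regret is at most $\eps/2$. The averages of the matrices $Q$ and the points $b$ then satisfy (a). The factor of the average is obtained by concatenating and rescaling the factors.
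\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The first claim is a union bound over $ng$ subexponential variables. By H\"older's inequality, an entry of $(X-\mu)^{\otimes j}$ has $L_q$ norm $O(\lambda tq)^j$. By the Marcinkiewicz--Zygmund inequality, the deviation of its empirical mean has $L_q$ norm $O(\sqrt{q/g})\cdot O(\lambda tq)^j$. Take $q=\Theta(t\log n)$, and apply Markov's inequality and a union bound. All deviations of order $j\le t$ are then at most $\lambda^j(t\log n)^{O(t)}/\sqrt g$. Finally, each entry of $T_u$ or $T_D$ is a signed sum of $2^t$ products of two moments about $\mu$ whose orders add up to $t$. So $\|T_u-T_D\|_\infty\le\lambda^t(t\log n)^{O(t)}/\sqrt g$.
\end{proof}

\end{document}
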